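# Minimax Gaussian Denoising in Polynomial Time for Large Data Sets with Low-Rank Polynomial Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much Gaussian noise can be removed in polynomial time from $n$ points on an unknown union of affine subspaces or, more generally, on an unknown algebraic set in $\mathbb R^D$. Suppose that the monomials of degree at most $t$, evaluated at the clean points, form a matrix of rank at most $r$, where $r\ge 2^t$. Suppose also that the noise level $\sigma$ is known and that $n\ge r^2D+r^{Ct^3}$. We prove that the minimax squared error per point is $\sigma^2\min\{D,\,t\,r^{1/t}\}$ up to universal constants. This rate is attained in time polynomial in $n$ and in the logarithm of the signal-to-noise ratio. No assumption is made on the distribution or magnitude of the points, or on angles, curvature or singularities. As applications, we remove the need to know $t$ and $r$, and we treat finite unions and polynomially parametrized families of affine subspaces.

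## 1 Introduction

Luo, Nie, Ding and Huang [1] model data as lying on $K$ unknown affine subspaces. For noisy data they compute a sparse and low-rank self-representation and use it in place of the data. In their experiments this improves clustering, classification and semi-supervised learning. Their recovery guarantee, however, is stated only for noiseless data on independent subspaces. This leaves a basic question: how much noise can such a representation remove when the structure is unknown?

If the subspaces have dimension $d$ and are known, together with the memberships, projection leaves squared error $\sigma^2d$ per point. Principal component analysis (PCA) needs no such knowledge, but it can leave about $\sigma^2K(d+1)$. Clustering first requires assumptions on the subspaces and on the points. It may also have nothing to find, as when a subspace moves continuously with the pose of an object.

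We show that the rank of the polynomial features of the data is enough to govern the error. In this paper we will (1) determine the minimax risk for data whose degree-$t$ features have rank at most $r$, under Gaussian noise of known level and for $n\ge r^2D+r^{Ct^3}$, (2) give a polynomial-time algorithm that attains this risk up to a universal constant, and (3) apply it to unions of subspaces, moving subspaces and algebraic varieties.

The class of data is unbounded, and neither the risk nor the required number of points depends on the signal-to-noise ratio. This is the main difficulty. Polynomial features magnify noise by powers of the signal size, and a curved set cannot be brought to bounded size by subtracting a few affine pieces.

## 2 Problem Description and Our Solution

We observe $\mathbf Y=\mathbf X+\sigma\mathbf E\in\mathbb R^{D\times n}$. The matrix $\mathbf X=[x_1,\dots,x_n]$ is fixed and unknown, $\sigma>0$ is known, and $\mathbf E$ has independent standard Gaussian entries. The letters $c,C$ and the notation $O(\cdot)$ refer to universal constants, and $|\cdot|$ is the Euclidean norm.

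### 2.1 The Denoising Problem

The *risk* of an estimator $\hat{\mathbf X}$ is
$$\mathcal R(\hat{\mathbf X},\mathbf X)=\tfrac1n\,\mathbb E\|\hat{\mathbf X}-\mathbf X\|_F^2 .$$
Let $H_{\mathbf X}(t)$ be the rank of the matrix whose $i$-th column lists all monomials of degree at most $t$ in $x_i$. This is the Hilbert function of the data. In particular, $H_{\mathbf X}(1)$ is the rank of $\mathbf X$ with a row of ones appended, which is the matrix used in [1]. Applying a linear map to the points, or deleting points, cannot increase $H_{\mathbf X}(t)$.

The problem is to minimize the worst-case risk over
$$\mathcal M(t,r)=\{\mathbf X\in\mathbb R^{D\times n}:H_{\mathbf X}(t)\le r\}.$$
Many points are necessary, since for $n\le r$ this class contains every matrix.

### 2.2 A Solution in Terms of Ranks

**One subspace.** We begin with the linear case, which will also reduce the dimension in our algorithm. Bounds of this type are standard [2].

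**Lemma 1.** *Let $\sigma=1$ and $\operatorname{rank}\mathbf X\le p\le D$. Let $\hat P$ project onto the top $p$ left singular vectors of $\mathbf Y$. Then*
$$\mathbb E\|(I-\hat P)\mathbf X\|_F^2\le Cp\,(D+\sqrt{nD}).$$

*Proof.* Let $P$ be a rank-$p$ projector with $P\mathbf X=\mathbf X$, and put $b=\|(I-\hat P)\mathbf X\|_F$. Expanding $\|\hat P\mathbf Y\|_F^2\ge\|P\mathbf Y\|_F^2$ gives
$$b^2\le-2\langle(I-\hat P)\mathbf X,\mathbf E\rangle+\langle\hat P-P,\mathbf E\mathbf E^T-nI\rangle\le 2b\,\|\mathbf E\mathbf X^+\mathbf X\|_F+2p\,\|\mathbf E\mathbf E^T-nI\|_{\rm op}.$$
Now use $\mathbb E\|\mathbf E\mathbf X^+\mathbf X\|_F^2\le Dp$ and $\mathbb E\|\mathbf E\mathbf E^T-nI\|_{\rm op}\le C(D+\sqrt{nD})$ [3]. ∎

**$K$ subspaces.** The polynomials of degree at most $t$ on a $d$-dimensional affine subspace form a space of dimension $\binom{d+t}{t}$. For data on $K$ such subspaces, as observed in [4],
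$$H_{\mathbf X}(t)\le K\binom{d+t}{t}\le K\Big(\frac{e(d+t)}{t}\Big)^t. \tag{1}$$
Thus the degree-$t$ features have no larger rank than those of a single subspace of dimension $O((d+t)K^{1/t})$. Our main result says that the data can be denoised as well as if they lay on that single subspace.

**Theorem 1.** *Let $t\ge1$ and $r\ge2^t$ be integers.*

*(a) Every estimator satisfies $\sup_{\mathbf X\in\mathcal M(t,r)}\mathcal R(\hat{\mathbf X},\mathbf X)\ge c\,\sigma^2\min\{D,\,t\,r^{1/t}\}$.*

*(b) If $n\ge r^2D+r^{Ct^3}$, then for every $\mathbf X\in\mathcal M(t,r)$, Algorithm 1 satisfies*
$$\mathcal R(\hat{\mathbf X},\mathbf X)\le C\sigma^2\min\{D,\,t\,r^{1/t}\}.$$
*Its expected number of operations is bounded by a universal polynomial in $n$ and $\log(2+\|\mathbf Y\|_F/\sigma)$.*

We count real arithmetic operations, with Gaussian sampling and symmetric eigendecomposition as primitives.

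*Proof of (a).* Suppose $r^{1/t}\ge20$, and put $m_0=\lfloor t\,r^{1/t}/e\rfloor-t\ge t\,r^{1/t}/4$. By Eq. (1), $\mathcal M(t,r)$ contains all matrices with columns in a fixed subspace of dimension $\min\{D,m_0\}$. This Gaussian location model has minimax risk $\sigma^2\min\{D,m_0\}$.

Suppose $r^{1/t}<20$. Let the first $\min\{D,t\}$ coordinates of each column be independent random signs times $\sigma$, and let the others be zero. There are at most $2^t\le r$ distinct columns, so $\mathbf X\in\mathcal M(t,r)$. Each random entry has Bayes risk $c\sigma^2$. ∎

Part (b) is proved in §4.

## 3 Representation of Noisy Points

We will attach to each point a sum of squares $S$ of degree at most $2t$ that almost vanishes at the clean point. We would like to project the noisy point onto the set where $S$ is small. That set is not convex, so we use a moment relaxation [5].

A *pseudo-expectation* $\tilde{\mathbb E}$ is a linear functional on polynomials of degree at most $6t$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le 3t$. It *satisfies* a quadratic constraint $g\ge0$ if $\tilde{\mathbb E}[gf^2]\ge0$ whenever $\deg f\le3t-1$. We write $A\preceq B$ if $B-A$ is a sum of squares.

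Throughout, $T=2t$. For a scalar or vector $a$ of affine functions, put
$$\|a\|_{\tilde{\mathbb E}}=(\tilde{\mathbb E}|a|^{2T})^{1/(2T)}.$$
As for true expectations,
$$\|a+b\|_{\tilde{\mathbb E}}\le\|a\|_{\tilde{\mathbb E}}+\|b\|_{\tilde{\mathbb E}},\qquad|\tilde{\mathbb E}a|\le\|a\|_{\tilde{\mathbb E}}. \tag{2}$$
To see this, note that $0\preceq A\preceq B$ implies $A^T\preceq B^T$, and that nonnegative binary forms are sums of squares. For $0<\eta<1$, the inequality $|a+b|^2\preceq|a|^2/\eta+|b|^2/(1-\eta)$ and the convexity of $x^T$ therefore give
$$|a+b|^{2T}\preceq\eta^{1-2T}|a|^{2T}+(1-\eta)^{1-2T}|b|^{2T}.$$
Optimizing over $\eta$ proves the first inequality. The second follows from $|\tilde{\mathbb E}a|^2\le\tilde{\mathbb E}|a|^2$ and the tangent-line inequality for $x^T$.

### 3.1 The Representation

Let $y\in\mathbb R^p$ be a noisy point, and let $\delta>0$ be a tolerance. For $s=1,2,\dots,8p+2$, look for a pseudo-expectation in a variable $x'\in\mathbb R^p$ such that
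$$\tilde{\mathbb E}\,S(x')\le\delta^2\quad\text{and}\quad\tilde{\mathbb E}\text{ satisfies }\ s-|x'-y|^2\ge0. \tag{3}$$
This is a semidefinite feasibility problem. The representation of $y$ is $\hat x=\tilde{\mathbb E}x'$ for the first solution found, and $\hat x=y$ if none is found. In both cases $|\hat x-y|^2\le8p+2$.

### 3.2 Relation to Previous Work

Guarantees for self-representation under noise, such as [6], concern the recovery of memberships. They require conditions on the affinity between subspaces and on the spread of the points.

Generalized PCA [7] describes a union of subspaces by its vanishing polynomials. Ongie et al. [4] study the low-rank feature model for matrix completion, where the quantity $dK^{1/t}$ appears as a number of observed entries per column. Denoising through feature spaces goes back to kernel PCA [8], and a nonconvex formulation for varieties is given in [9]. We know of no previous minimax guarantee for these methods when $t\ge2$.

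The closest statistical work is that of González-Sanz et al. [10]. They debias the moment matrix and obtain asymptotic rates for a fixed algebraic set, with rates for the set itself holding near regular points. We use the same debiasing. Manifold fitting under large noise [11] assumes smoothness and positive reach.

The closest algorithmic work is that of Diakonikolas and Kane [12]. Inside a bounded ball, they cover the near-zero set of a codimension-$r$ space of degree-$t$ forms, in time exponential in $r^{1/t}$. Their dimension count motivates Lemma 4 below.

Our weights follow the leverage-balancing idea of [13, 14]. Normalizing a polynomial by its local variation goes back to Taubin [15]. Lemma 3 is a quantitative form of Noether normalization and Weierstrass division. Lemma 5 uses the familiar connection between Gaussian width and random projections [3].

## 4 A Polynomial-Time Algorithm and Analysis

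### 4.1 Outline of the Algorithm

If we estimate the vanishing polynomials directly, the error grows with a power of $\max_i|x_i|/\sigma$. Reweighting the points removes this growth. However, an equation that is informative near one point may then be almost identically zero near another.

We therefore ask for very little from each computation. A projection of the data to $m=O(t\,r^{1/t})$ dimensions still satisfies equations of degree $t$. From each random projection we extract, for almost every point, just *one* equation that is informative near that point (Lemma 2).

One equation per projection turns out to be enough. Inside a random subspace of dimension $k=O(m+t)$, these equations eliminate most forms of degree $2t$ (Lemma 3). A solution of Eq. (3) therefore cannot align with a random direction of that subspace (Lemma 4). We then choose the subspace to contain the noise vector (Lemma 5).

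### 4.2 The Algorithm

**Norms.** Write a polynomial as $f(z)=\sum_j\langle F_j,z^{\otimes j}\rangle$ with symmetric tensors $F_j$. Put
$$\|f\|^2=\sum_j\|F_j\|_F^2,\qquad \|f\|_c=\|f(c+\cdot)\|.$$
Let $|f|_1$ be the sum of the absolute values of the coefficients. If $f$ has degree at most $t$ on $\mathbb R^p$, then for $z\in\mathbb C^p$, $h\in\mathbb R^p$ and any orthonormal coordinates,
$$|f(c+z)|^2\le(1+|z|^2)^t\|f\|_c^2,\qquad\|f\|_{c+h}\le\sqrt{t+1}\,(1+|h|)^t\|f\|_c,\qquad|f|_1\le(p+1)^{t/2}\|f\|. \tag{4}$$
These follow from the Cauchy–Schwarz inequality and the binomial theorem.

**Parameters.** Let $p=\min\{D,r\}$. Let $m$ be the least integer with $N:=\binom{m+t}{t}\ge16r$, so that $m\le16\,t\,r^{1/t}$. Put
$$k=C_1(m+T),\qquad \nu=1+\lceil\log_2r\rceil,\qquad J=r\binom{p+t}{t},\qquad\delta=r^{-C_4t^3},$$
where $C_1$ and $C_4$ are large integer constants. For an $m$-dimensional subspace $L\subset\mathbb R^p$, let $\Pi_L$ be the orthogonal projector onto $L$. Let $\mathcal P_L$ be the $N$-dimensional space of polynomials of degree at most $t$ that depend only on $\Pi_Lx$.

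**Independent copies.** Suppose $\sum_j1/v_j=1$. Draw independent matrices $\mathbf G_j$ with $N(0,v_j\sigma^2)$ entries, and put $\bar{\mathbf G}=\sum_j\mathbf G_j/v_j$. The matrix $\bar{\mathbf G}$ has the law of $\sigma\mathbf E$ and is independent of all $\mathbf G_j-\bar{\mathbf G}$. Hence the matrices $\mathbf Y+\mathbf G_j-\bar{\mathbf G}$ are independent observations of $\mathbf X$, with noise variances $v_j\sigma^2$.

---

**Algorithm 1** $(\mathbf Y,\sigma,t,r)$

1. Split $\mathbf Y$ into two copies with noise variance $3\sigma^2$ and $\nu$ auxiliary copies with noise variance $3\nu\sigma^2$. Divide all copies by $\sqrt3\sigma$.
2. Project the other copies onto the top $p$ left singular vectors of the first copy. Call the columns of the second copy $y_i$, and those of the first auxiliary copy $c_i$. If $k\ge p$, set $\hat x_i=y_i$ and go to Step 5.
3. For $j=1,\dots,J$, draw a uniformly random $m$-dimensional subspace $L$. Set $I=\{1,\dots,n\}$, and set $q_{ij}=0$ for all $i$. For each of the remaining $\nu-1$ auxiliary copies $(y_i')$ in turn, as long as $|I|>n/r$:
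   - **(i)** Find weights $w_i>0$ for $i\in I$ with the following property. In a basis $(f_a)$ of $\mathcal P_L$ that is orthonormal for $G(f)=\sum_{i\in I}w_i\|f\|_{c_i}^2$, each leverage $\ell_i=w_i\sum_a\|f_a\|^2_{c_i}$ is at most $9N/(8|I|)$.
   - **(ii)** Form the real quadratic form $\hat M(f)=\sum_{i\in I}w_i\,\mathbb E_g\,f(y_i'+\sqrt{-\nu}\,g)^2$, where $g\sim N(0,I_p)$. Let $f_1,\dots,f_{N-r}$ be $G$-orthonormal eigenvectors for its $N-r$ smallest eigenvalues.
   - **(iii)** Remove from $I$, simultaneously, all $i$ with $w_i\sum_{a\le N-r}\|f_a\|_{c_i}^2\ge N/(2|I|)$. For each of them set $q_{ij}=f_a/\|f_a\|_{c_i}$, where $a\le N-r$ maximizes $\|f_a\|_{c_i}$.
4. For each $i$, put $S_i=\sum_{j=1}^Jq_{ij}^2$. Compute the representation $\hat x_i$ of $y_i$ from Eq. (3) with $S=S_i$.
5. Embed the $\hat x_i$ back in $\mathbb R^D$, multiply by $\sqrt3\sigma$, and output them.

---

### 4.3 Theoretical Analysis of Algorithm 1

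From now on, $x_i\in\mathbb R^p$ denotes the rescaled and projected clean point, and we condition on the first copy. In the lemmas we assume $k<p$, so $t,m,k,p\le r$.

**Lemma 2.** *Fix $L$ in Step 3, and write $q_i$ for $q_{ij}$. For all but at most $n/r$ indices we have $\|q_i\|_{c_i}=1$. Moreover,*
$$\frac1n\sum_i\mathbb E\,q_i(x_i)^2\le r^{O(t)}/\sqrt n .$$
*The weights in (i) can be found with $O(nt\log(n+\max_i|c_i|))$ updates.*

*Proof.* **Weights.** Start from $w_i=1$. Whenever some $\ell_i$ exceeds $9N/(8|I|)$, multiply $w_i$ by $15/16$. Consider the potential
$$\Phi=\log\det G-\frac N{|I|}\sum_{i\in I}\log w_i,$$
where the determinant is taken in a $\|\cdot\|$-orthonormal basis. An update changes $\Phi$ by at most $-\ell_i/16+N/(15|I|)\le-cN/|I|$.

Translation acts unipotently on $\mathcal P_L$, so each form $\|\cdot\|_{c_i}^2$ has determinant one. Thus $\det G\ge(\max_iw_i)^N$, and $\Phi\ge0$. By Eq. (4), the initial value of $\Phi$ is $O(Nt\log(n+\max_i|c_i|))$. This bounds the number of updates.

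**Removal.** The numbers $w_i\sum_{a\le N-r}\|f_a\|_{c_i}^2$ sum to $N-r\ge15N/16$, and each is at most $9N/(8|I|)$. If a fraction $\beta$ of $I$ is not removed, then
$$\tfrac{15}{16}\le\tfrac12\beta+\tfrac98(1-\beta),$$
so $\beta\le3/10$. Hence at most $n/r$ indices remain at the end.

**Accuracy.** Consider one round. Let $M(f)=\sum_{i\in I}w_if(x_i)^2$, and represent quadratic forms in a $G$-orthonormal basis. Since $H_{\mathbf X}(t)\le r$, the matrix $M$ has rank at most $r$.

If $e$ and $g$ are independent standard Gaussian vectors, every nonconstant monomial in $e+\sqrt{-1}\,g$ has mean zero. The current copy is independent of $I$ and of the weights. So, conditionally on the earlier copies, $\hat M$ is a sum of independent terms and has mean $M$.

By Eq. (4), the $i$-th term lies between the forms $\pm b_iw_i\|\cdot\|_{c_i}^2$, where
$$b_i=\mathbb E_g(1+|y_i'-c_i|^2+\nu|g|^2)^t.$$
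Its nuclear norm, and hence its Frobenius norm, is therefore at most $b_i\ell_i$. The vector $y_i'-c_i$ is pure noise, so $\mathbb Eb_i^2\le r^{O(t)}$. Also $\ell_i\le2Nr/n$. It follows that
$$\mathbb E\|\hat M-M\|_F^2\le r^{O(t)}/n.$$

By Weyl's inequality, $M(f_a)\le2\|\hat M-M\|_F$ for $a\le N-r$. For a removed index $i$, the chosen $f_a$ has $w_i\|f_a\|_{c_i}^2\ge1/(2n)$. Therefore
$$\sum_{i\text{ removed}}q_i(x_i)^2\le2n\sum_{a\le N-r}M(f_a)\le4nN\|\hat M-M\|_F .$$
Take expectations and sum over the rounds. ∎

We now study a single clean point $x$, using the variable $\Delta=x'-x$. Let $S$ be a sum of squares of degree at most $2t$, and let $C_0=10$. Call an $m$-dimensional subspace $L$ *covered* if
$$\text{there is }Q\in\mathcal P_L\text{ with }\|Q\|\ge r^{-C_0t}\text{ and }Q(\Delta)^2\preceq S(x+\Delta).$$

Put $\rho=6\sqrt p$. Let $\mathcal F$ be the compact set of pseudo-expectations that have $\tilde{\mathbb E}S\le\delta^2$ and satisfy $\rho^2-|\Delta|^2\ge0$. We assume $S(x)\le\delta^2$, so that $\mathcal F$ is nonempty. Define the seminorm
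$$[f]=\sup_{\tilde{\mathbb E}\in\mathcal F}(\tilde{\mathbb E}f^2)^{1/2},\qquad\deg f\le3t.$$
The polynomial $Q$ of a covered subspace has $[Q]\le\delta$. The ball constraint gives
$$[\langle\theta,\Delta\rangle f]\le\rho\,[f]\qquad\text{for }|\theta|=1,\ \deg f<3t. \tag{5}$$

The next lemma is the central step.

**Lemma 3.** *Let $V\subset\mathbb R^p$ have dimension $k$. Suppose that at least half of its $m$-dimensional subspaces, in the uniform measure, are covered. Then the degree-$T$ forms in $z=\Pi_V\Delta$ have a subspace $\mathcal N$ such that*
$$T!\,\operatorname{codim}\mathcal N\le2^T(k+T)^t(m+T)^t,\qquad[f]\le r^{-T}\|f\|\quad\text{for all }f\in\mathcal N.$$

*Proof.* The Carbery–Wright inequality [16] states that $\Pr(|F(g)|\le\epsilon(\mathbb EF(g)^2)^{1/2})\le Ct\epsilon^{1/t}$ for a nonzero polynomial $F$ of degree at most $t$ and a standard Gaussian vector $g$. If $F$ is homogeneous, its top Hermite component shows that $\mathbb EF(g)^2\ge\|F\|^2$. So, for a form $F$ of degree at most $t$ in at most $r$ variables and a uniform unit vector $\theta$,
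$$\Pr\big(|F(\theta)|\ge r^{-Ct}\|F\|\big)\ge9/10. \tag{6}$$

Put $B=r^{C_2t}$ and $\lambda_0=r^{C_3t^2}$. The constants $C_2,C_3,C_4$ are chosen large in that order. The constants in $r^{O(t)}$ below do not depend on them.

**Step 1: a common scale.** Let $L\subset V$ be covered, and write its polynomial as a sum $Q=\sum_jQ_j$ of homogeneous parts. Call a scale $\lambda$ *dominant with degree $\kappa$* if
$$\lambda^j\|Q_j\|\le B^{-1}\lambda^\kappa\|Q_\kappa\|\quad\text{for all }j\ne\kappa.$$
The function $\max_j\log(\lambda^j\|Q_j\|)$ is piecewise linear in $\log\lambda$ and has at most $t$ breakpoints. If no breakpoint lies in $(\lambda/B,\lambda B)$, then $\lambda$ is dominant. Hence at least half of the $2t$ scales $\lambda_0B^{2j}$, $0\le j<2t$, are dominant.

Choose $L\subset V$, one of these scales $\lambda$, and a unit vector $\theta\in L$ uniformly at random. With probability at least $\frac12\cdot\frac12\cdot\frac9{10}>\frac15$, the following all hold:

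- $L$ is covered;
- $\lambda$ is dominant with some degree $\kappa$;
- $|Q_\kappa(\theta)|\ge r^{-Ct}\|Q_\kappa\|$.

Given $L'=L\cap\theta^\perp$, the vector $\theta$ is uniform on the unit sphere of $U=V\cap L'^\perp$. We can therefore fix $\lambda$ and $L'$ so that the three properties hold for a set $\Theta$ of vectors $\theta$ of measure greater than $1/5$. Both $Q$ and $\kappa$ may depend on $\theta$.

**Step 2: almost pure powers.** Introduce scaled variables by
$$z=(\lambda/B)\,v+\lambda u,\qquad v\in L',\ u\in U.$$
For the rest of the proof, monomials and $|\cdot|_1$ refer to orthonormal coordinates of $v$ and $u$. By Eq. (5), multiplying by one of these coordinates multiplies $[\cdot]$ by at most $\rho B/\lambda\le1$.

For $\theta\in\Theta$, define
$$g_\theta=\frac{\langle\theta,u\rangle^{t-\kappa}\,Q(z)}{\lambda^\kappa Q_\kappa(\theta)}=\langle\theta,u\rangle^t+h_\theta .$$
Since $Q$ depends only on $v$ and $\langle\theta,u\rangle$, the part of $Q_\kappa(z)$ free of $v$ is $\lambda^\kappa Q_\kappa(\theta)\langle\theta,u\rangle^\kappa$. Every other term of $Q_\kappa(z)$ carries a factor $1/B$. The other homogeneous parts gain the same factor by dominance. Eq. (4) then gives
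$$|h_\theta|_1\le r^{O(t)}/B,\qquad \deg h_\theta\le2t.$$

Also $\lambda^\kappa\|Q_\kappa\|\ge\max_j\|Q_j\|\ge r^{-O(t)}$, so the denominator of $g_\theta$ has absolute value at least $r^{-O(t)}$. Hence $[\mu g_\theta]\le r^{O(t)}\delta$ for every monomial $\mu$ of degree at most $t$.

**Step 3: almost pure monomials.** By Eq. (6), every degree-$t$ form $F$ on $U$ has $\sup_\Theta|F|\ge r^{-Ct}\|F\|$. By duality, the convex hull of $\{\pm\theta^{\otimes t}:\theta\in\Theta\}$ contains the open ball of radius $r^{-Ct}$ in the symmetric tensors.

So each monomial $u^\alpha$ of degree $t$ is a finite combination $\sum_\theta c_\theta\langle\theta,u\rangle^t$ with $\sum_\theta|c_\theta|\le r^{O(t)}$. Put $g_\alpha=\sum_\theta c_\theta g_\theta$. For large $C_2$,
$$g_\alpha=u^\alpha+h_\alpha,\qquad|h_\alpha|_1\le\tfrac12,\qquad[\mu g_\alpha]\le r^{O(t)}\delta\quad(\deg\mu\le t). \tag{7}$$

**Step 4: division.** Call a monomial *standard* if its degree in $u$ is less than $t$. Define linear maps $A$ and $R$ on the polynomials of degree at most $T$ as follows.

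- If $\mu$ is standard, let $A\mu=\mu$ and $R\mu=0$.
- Otherwise fix a factorization $\mu=\mu'u^\alpha$ with $|\alpha|=t$. Let $A\mu=0$, and let $R\mu$ be the part of $-\mu'h_\alpha$ of degree at most $T$.

In the second case, $(I-A-R)\mu$ equals $\mu'g_\alpha$ minus the part of $\mu'h_\alpha$ with degrees in $(T,3t]$. By Eq. (7), every monomial of degree at most $T$ thus satisfies
$$[(I-A-R)\mu]\le\xi:=r^{O(t)}\delta+(\rho B/\lambda)^{T+1}.$$
The map $R$ has norm at most $1/2$ for $|\cdot|_1$, so $I-R$ is invertible.

Let $\mathcal N$ consist of the degree-$T$ forms $f$ with $A(I-R)^{-1}f=0$. For such an $f$, put $f'=(I-R)^{-1}f$. Then $f=(I-A-R)f'$ and $|f'|_1\le2|f|_1$.

Here $\|f\|$ is measured in the original variable $z$, so $|f|_1\le\lambda^Tr^{T/2}\|f\|$. Therefore
$$[f]\le2\xi|f|_1\le2r^{T/2}\Big(r^{O(t)}\lambda^T\delta+\frac{(\rho B)^{T+1}}{\lambda}\Big)\|f\|.$$
Since $\lambda_0\le\lambda\le\lambda_0B^{4t}$, this is at most $r^{-T}\|f\|$ when $C_3$, and then $C_4$, are large enough.

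Finally, $\operatorname{codim}\mathcal N$ is at most the number of standard monomials of degree at most $T$. This number is at most
$$\sum_{j<t}\frac{(k+T)^j}{j!}\cdot\frac{(m+T)^{T-j}}{(T-j)!}\le\frac{2^T(k+T)^t(m+T)^t}{T!}.\qquad∎$$

**Lemma 4.** *Under the assumptions of Lemma 3, let $\theta$ be a uniform unit vector in $V$. With probability at least $9/10$,*
$$\|\langle\theta,\Delta\rangle\|_{\tilde{\mathbb E}}\le\tfrac12\|\Pi_V\Delta\|_{\tilde{\mathbb E}}+C/r\qquad\text{for all }\tilde{\mathbb E}\in\mathcal F.$$

*Proof.* Write $\theta=g/|g|$, with $g$ standard Gaussian in $V$, and let $z=\Pi_V\Delta$. Let $\mathrm{He}_T$ be the monic Hermite polynomial for the standard Gaussian measure. Then
$$h(z)=|z|^T\,\mathrm{He}_T(\langle g,z\rangle/|z|)$$
is a form of degree $T$ in $z$. Its coefficient tensor is the $T$-th Hermite tensor of $g$, which has second moment $T!\,I$ on the symmetric tensors.

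The roots of $\mathrm{He}_T$ come in opposite pairs and lie in $[-2\sqrt T,2\sqrt T]$. Separating the cases $a^2\ge8T$ and $a^2<8T$ gives
$$a^{2T}\le2^T\mathrm{He}_T(a)^2+(8T)^T\qquad(a\in\mathbb R).$$
Homogenize the difference with a second variable $b$. The result is a nonnegative binary form that is even in $b$. It is therefore a sum of terms $P_1(a,b^2)^2+b^2P_2(a,b^2)^2$. Substituting $a=\langle g,z\rangle$ and $b^2=|z|^2$ yields
$$\langle g,z\rangle^{2T}\preceq2^Th(z)^2+(8T)^T|z|^{2T}. \tag{8}$$

Let $h_1$ be the component of $h$ orthogonal to $\mathcal N$. We have $h_1^2\preceq\|h_1\|^2|z|^{2T}$ by the Cauchy–Schwarz inequality. Lemma 3 then gives
$$(\tilde{\mathbb E}h^2)^{1/2}\le\|h_1\|\,\|z\|_{\tilde{\mathbb E}}^T+r^{-T}\|h\|.$$
Insert this in Eq. (8) and take roots:
$$\|\langle g,z\rangle\|_{\tilde{\mathbb E}}\le\big(\sqrt2\,\|h_1\|^{1/T}+\sqrt{8T}\big)\|z\|_{\tilde{\mathbb E}}+\sqrt2\,\|h\|^{1/T}/r .$$

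By the Markov and Chebyshev inequalities, for large $C_1$ the following hold together with probability at least $9/10$:
$$\|h_1\|^2\le40\cdot2^T(k+T)^t(m+T)^t,\qquad\|h\|^2\le40(k+T)^T,\qquad|g|^2\ge k/2 .$$
Since $m+T=k/C_1$, the coefficient of $\|z\|_{\tilde{\mathbb E}}$ is then at most $CC_1^{-1/4}\sqrt k$. Divide by $|g|$ and choose $C_1$ large. ∎

**Lemma 5.** *Suppose that at least three quarters of the $m$-dimensional subspaces of $\mathbb R^p$ are covered. For $e\sim N(0,I_p)$, put*
$$\omega(e)=\max_{\tilde{\mathbb E}\in\mathcal F}\frac{\|\langle e,\Delta\rangle\|_{\tilde{\mathbb E}}}{\|\Delta\|_{\tilde{\mathbb E}}+1}.$$
*Then $\mathbb E\,\omega(e)^2\le Ck$.*

*Proof.* Let $\theta=e/|e|$, and let $\tilde{\mathbb E}$ attain the maximum. Draw a uniform $(k-1)$-dimensional subspace $V'$ of $\theta^\perp$, and put $V=\mathbb R\theta\oplus V'$. Then $V$ is uniformly distributed, and $\theta$ is uniform in $V$ given $V$.

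By Markov's inequality, $V$ satisfies the assumption of Lemma 3 with probability at least $1/2$. So the conclusion of Lemma 4 holds with probability at least $9/20$. On that event, Eq. (2) gives
$$\|\langle\theta,\Delta\rangle\|_{\tilde{\mathbb E}}\le\tfrac12\|\langle\theta,\Delta\rangle\|_{\tilde{\mathbb E}}+\tfrac12\|\Pi_{V'}\Delta\|_{\tilde{\mathbb E}}+C/r. \tag{9}$$

The maximizer $\tilde{\mathbb E}$ was chosen before $V'$. The moments of the beta distribution give the polynomial identity
$$\mathbb E_{V'}|\Pi_{V'}\Delta|^{2T}=|\Pi_{\theta^\perp}\Delta|^{2T}\prod_{j<T}\frac{k-1+2j}{p-1+2j}.$$
Hence $\|\Pi_{V'}\Delta\|_{\tilde{\mathbb E}}\le C\sqrt{k/p}\,\|\Delta\|_{\tilde{\mathbb E}}$ with probability at least $9/10$. Also $|e|^2\le10p$ with probability at least $9/10$.

Together with Eq. (9), these bounds show that $\omega(e)\le C\sqrt k$ with probability at least $1/4$. The function $\omega$ is 1-Lipschitz by Eq. (2), so its variance is at most one by the Gaussian Poincaré inequality. Chebyshev's inequality now gives $\mathbb E\omega\le C\sqrt k+2$, and the claim follows. ∎

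*Proof of Theorem 1(b).* We work in the units of Step 1. Since $\operatorname{rank}\mathbf X\le p\le r$ and $n\ge r^2D$, Lemma 1 shows that the projection in Step 2 adds $O(1)$ to the risk. If $k\ge p$, the remaining risk is $p\le\min\{D,k\}$, and we are done. Assume $k<p$.

**Most points receive enough equations.** Let $i$ be a uniformly random index. Imagine running Step 3 for one more random subspace $L_0$, producing $q_{i0}$. Given $i$ and all the copies, $q_{i0},\dots,q_{iJ}$ are independent and identically distributed vectors in a space of dimension $\binom{p+t}{t}$. By symmetry, the leverage
$$\tau=q_{i0}^T\Big(\sum_{j=0}^Jq_{ij}q_{ij}^T\Big)^+q_{i0}$$
has mean at most $\binom{p+t}{t}/(J+1)\le1/r$. If $\tau\le1/2$, then $q_{i0}^2\preceq S_i$.

By Lemma 2, the event
$$\|q_{i0}\|_{c_i}=1\quad\text{and}\quad q_{i0}^2\preceq S_i$$
therefore fails with probability at most $3/r$. So, outside an event of probability $12/r$, its conditional failure probability over $L_0$ is at most $1/4$.

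Next, $|c_i-x_i|\le r^2$ except with probability $O(1/r)$. When this holds, Eq. (4) turns $\|q_{i0}\|_{c_i}=1$ into $\|q_{i0}\|_{x_i}\ge r^{-C_0t}$. Finally, Lemma 2 gives
$$\mathbb E\,S_i(x_i)\le Jr^{O(t)}/\sqrt n\le\delta^2/r,$$
because $n\ge r^{Ct^3}$.

Thus, with probability $1-O(1/r)$, the index $i$ is *good* in the following sense:

- $|c_i-x_i|\le r^2$;
- $S_i(x_i)\le\delta^2/2$;
- the assumption of Lemma 5 holds for $x=x_i$ and $S=S_i$.

This event and the family $\mathcal F$ are independent of $e=y_i-x_i\sim N(0,I_p)$.

**Exceptional points cost little.** We always have $|\hat x_i-x_i|^2\le2(8p+2)+2|e|^2$. Indices that are not good therefore contribute $O(p/r)=O(1)$ to the risk. The event $|e|^2>8p$ has probability at most $\exp(-p)$, so it also contributes $O(1)$.

**Good points.** Suppose that $i$ is good and $|e|^2\le8p$. For $s=\lceil|e|^2\rceil+1$, the point $x_i$ satisfies both conditions of Eq. (3) with slack. The first solution found therefore has $s\le|e|^2+2$. It satisfies $\rho^2-|\Delta|^2\ge0$, so it belongs to $\mathcal F$.

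Since $x'-y_i=\Delta-e$, this solution also satisfies the constraint
$$\psi:=2\langle e,\Delta\rangle+2-|\Delta|^2\ge0 .$$
Each term in the binomial expansion of $(|\Delta|^2+\psi)^T-|\Delta|^{2T}$ is a sum of squares or $\psi$ times a sum of squares. Using the Cauchy–Schwarz inequality and Eq. (2), we obtain
$$\|\Delta\|_{\tilde{\mathbb E}}^2\le\big(\tilde{\mathbb E}(2\langle e,\Delta\rangle+2)^T\big)^{1/T}\le2\|\langle e,\Delta\rangle\|_{\tilde{\mathbb E}}+2\le2\omega(e)\big(\|\Delta\|_{\tilde{\mathbb E}}+1\big)+2 .$$
Hence
$$|\hat x_i-x_i|\le\|\Delta\|_{\tilde{\mathbb E}}\le2\omega(e)+2.$$
By Lemma 5, the total risk is $O(k)$. This is $O(\min\{D,\,t\,r^{1/t}\})$, since $k<p\le D$.

**Running time.** The numbers $N$ and $J$ and the size of Eq. (3) are all $r^{O(t)}\le n$. Lemma 2 bounds the number of weight updates.

Eq. (3) need not be decided exactly. In moments centered at $y_i$, its feasible set lies in a ball of radius $r^{O(t)}$. Consider a good index with $|e|^2\le 8p$, and take $s=\lceil|e|^2\rceil+1$. By Eq. (4), the coefficients of $S_i$ around $x_i$ are at most $r^{O(t)}$. So the uniform distribution on a cube of side $\delta^2r^{-O(t)}$ about $x_i$ is strictly feasible, and the feasible set contains a ball of radius $r^{-O(t^4)}$ about its moments.

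The ellipsoid method then finds a feasible point in $r^{O(t)}$ steps. We run it for that many steps for each $s$. The analysis above applies to whichever feasible point is found first. ∎

## 5 Applications

The noise is Gaussian with known $\sigma$ throughout this section.

### 5.1 Preprocessing without Structural Parameters

Call a pair $(t,r)$ *admissible* if $r\ge2^t$ and $n\ge r^2D+r^{Ct^3}$.

**Corollary 1.** *There is a polynomial-time algorithm that receives only $\mathbf Y$ and $\sigma$ and satisfies, for every $\mathbf X$,*
$$\mathcal R(\hat{\mathbf X},\mathbf X)\le C\sigma^2\min\{t\,r^{1/t}:(t,r)\text{ is admissible and }H_{\mathbf X}(t)\le r\}.$$

*Proof.* Split $\mathbf Y$ into two copies with noise variance $2\sigma^2$. Run Algorithm 1 on the first copy for each of the at most $n^2$ admissible pairs. Return the output closest to the second copy, or $\mathbf Y$ if there is no admissible pair.

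Let $\hat{\mathbf X}_*$ be the output for the best pair. Expanding the two squared distances gives
$$\|\hat{\mathbf X}-\mathbf X\|_F\le\|\hat{\mathbf X}_*-\mathbf X\|_F+2\sqrt2\,\sigma Z,$$
where, given the outputs, $Z$ is the largest absolute value of at most $n^2$ standard Gaussian variables. Since $\mathbb EZ^2=O(\log n)$, the claim follows. ∎

### 5.2 Fixed and Moving Subspaces

**Corollary 2.** *Suppose that the points lie on $K\ge2$ affine subspaces of dimension at most $d$, in any position.*

*(a) For each $t$, risk $C\sigma^2(d+t)K^{1/t}$ is attained in polynomial time once $n\ge D\,(K(d+1))^{Ct^4}$.*

*(b) The minimax risk has order $\sigma^2\min\{D,\,d+\log K\}$, and is attained in time polynomial in the input size, once $n\ge D\,(d+2)^{C\log^4(2K)}$.*

*Proof.* Apply Theorem 1 with $r$ equal to the integer part of the right side of Eq. (1). For (b), take $t=\lceil\log_2K\rceil$. The lower bound follows as in Theorem 1(a), using a single subspace and a cube with at most $K$ vertices. ∎

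The sample size in (b) is quasi-polynomial. We do not know whether the factor $K^{1/t}$ in (a) can be removed in polynomial time with only polynomially many points.

Theorem 1 also covers infinite families of subspaces.

**Corollary 3.** *Suppose that $x_i=A(\zeta_i)\beta_i+b(\zeta_i)$, with arbitrary $\beta_i\in\mathbb R^d$ and $\zeta_i\in\mathbb R^j$. Suppose that the entries of $A$ and $b$ are unknown polynomials of degree at most $q$, where $q,j\ge1$. Then Corollary 2(a) holds with $K$ replaced by $(qt+1)^j$.*

*Proof.* A polynomial of degree at most $t$ in $x$ has degree at most $qt$ in $\zeta$ and at most $t$ in $\beta$. So Eq. (1) holds with this value of $K$. ∎

For example, take distinct points on the curve $(\zeta,\zeta^2,\dots,\zeta^D)$, after any invertible affine map. No proper affine subspace contains more than $D$ of them, so they have no large flat cluster to discover. Nevertheless, for every fixed $\epsilon>0$, polynomially many such points can be denoised in polynomial time with risk $O_\epsilon(\sigma^2D^\epsilon)$, however far apart they are.

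More generally, Chardin's bound [17] states that the first inequality of Eq. (1) holds on every equidimensional variety of dimension $d$ and degree $K$; see also [4]. The upper bounds of Corollary 2 therefore hold for data on any such unknown variety.

## 6 Conclusions

For Gaussian noise of known level, $r\ge2^t$ and $n\ge r^2D+r^{Ct^3}$, we have determined the minimax risk for data whose degree-$t$ features have rank at most $r$, and we have attained it in polynomial time. Up to a constant, such data are no harder to denoise than a single subspace of dimension $t\,r^{1/t}$, and no memberships need to be recovered.

The result assumes that the feature rank is exactly bounded, and the exponent in the sample size is large. The algorithm is a theoretical construction, and we report no experiments. It would be interesting to reduce that exponent and to allow deviations from the model as large as the noise.
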